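# Nonlinear Regression without Spurious Minima: Classification and Sparse Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The least-squares risk of a monotone perceptron $f(\mathbf x^\top\boldsymbol\beta)$ is nonconvex, yet it has no spurious local minimum under any distribution of the covariates. We determine which regression models share this property. For real analytic models with multivariate input we prove a dichotomy. Either the prediction, after a local change of parameters, is the root of an equation that is linear in the parameters, or almost every true parameter has spurious local minima arbitrarily close to it under suitable designs. We call models of the first kind implicit perceptrons, and show that they are locally free of spurious minima exactly when they are monotone. Those that are closed under affine changes of input and output form an explicit algebraic list. The list excludes every fully connected network with a non-algebraic analytic activation, whatever its width and depth. Finally, we prove that for sparse implicit perceptrons all stationary points of $\ell_1$-regularized least squares attain the Lasso rate.

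## 1 Introduction

We consider the regression model

$$y=h(\mathbf x,\boldsymbol\theta^*)+\epsilon,\tag{1.1}$$

where $h$ is known, $\mathbf x\in\mathbb R^m$ is the input and $\epsilon$ is centered noise. If $\mathbf x$ has law $\mu$, called the design, the excess risk of least squares is

$$R(\boldsymbol\theta)=\int\big[h(\mathbf x,\boldsymbol\theta)-h(\mathbf x,\boldsymbol\theta^*)\big]^2\,\mathrm d\mu(\mathbf x).\tag{1.2}$$

Yang et al. (2015) study the perceptron $h=f(\mathbf x^\top\boldsymbol\beta)$ with an increasing link $f$. They argue that all stationary points of the $\ell_1$-regularized objective are statistically optimal, with no Gaussian assumption on $\mathbf x$. The mechanism is visible in (1.2). As $\boldsymbol\beta$ moves along a straight line to $\boldsymbol\beta^*$, every residual shrinks, so no design can create a false minimum. Those authors present the perceptron as a step toward larger neural networks. In this paper we determine how far such a design-free guarantee can be extended.

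### 1.1 Main Results

We call $\boldsymbol\theta^*$ *safe* if it has a neighborhood in which, for every design, each local minimum of $R$ has zero excess risk. This is much weaker than a benign global landscape, since the neighborhood may be arbitrarily small.

Nevertheless, safety determines the form of the model. Suppose that $h$ is real analytic and that its input is not essentially one-dimensional. We prove that if the safe parameters do not form a null set, then near almost every parameter there are coordinates $\boldsymbol\beta$, common to all inputs, in which the level sets of $h(\mathbf x,\cdot)$ consist of hyperplanes. In other words, the prediction $t$ locally solves

$$g(\mathbf x,t)=\langle\boldsymbol\phi(\mathbf x,t),\boldsymbol\beta\rangle.\tag{1.3}$$

The perceptron is the case $g=f^{-1}(t)$ and $\boldsymbol\phi=\mathbf x$. Together with monotonicity along lines, this structure is necessary and sufficient for all nearby parameters to be safe.

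If the model is also closed under affine changes of input and output, we show that (1.3) is a polynomial equation in $(\mathbf x,t)$, and we list the possibilities. Hence almost every parameter is unsafe in every fully connected tanh, logistic, softplus or GELU network with at least two inputs.

On the positive side, we extend the sparse estimation guarantee to the class (1.3). Under smoothness and restricted eigenvalue conditions, every stationary point of the $\ell_1$-regularized objective satisfies

$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2\le C\sqrt{s^*\log(nd)/n}$$

with high probability, where $\boldsymbol\beta^*\in\mathbb R^d$ is $s^*$-sparse and $n$ is the sample size.

### 1.2 Related Work

Positive results for a single neuron include Yang et al. (2015), Mei et al. (2018), Foster et al. (2018) and Yehudai and Shamir (2020). These works start from the index form $f(\mathbf x^\top\boldsymbol\beta)$. We instead derive the form of the model from its landscape.

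There are many constructions of spurious minima and valleys. Auer et al. (1996), Venturi et al. (2019), Ding et al. (2022) and Christof and Kowalczyk (2022) treat various networks, and Christof (2021) treats general conic approximation schemes. These results choose the responses as well as the inputs, and with that freedom even a single neuron has spurious minima. For correctly specified responses, Safran and Shamir (2018) and Yun et al. (2019) give examples in particular architectures. We keep the model correctly specified, fix almost any true parameter, and vary only the design.

Our proofs use ideas from interpolation theory and projective differential geometry, which we credit in §4.

### 1.3 Main Contribution

Our main contribution is the classification in Theorems 1 and 2. To our knowledge it is the first converse to design-free landscape guarantees that assumes no architecture. It also gives a test: one linear system, built from two derivatives of $h$ at a single parameter, can certify that almost every parameter is unsafe. Theorem 3 and Corollary 4 apply the classification to networks, and Theorem 5 gives the high-dimensional theory for the class that remains.

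**Organization.** We give the definitions in §2 and state the results in §3. Prior work is discussed in §4, and §5 contains examples. The main proofs are in §6, and §7 concludes. Auxiliary lemmas are proved in the appendix.

## 2 Safe Parameters and Implicit Perceptrons

### 2.1 Safe Parameters

Let $\mathcal X\subset\mathbb R^m$ and $\Theta\subset\mathbb R^p$ be connected open sets, and let $h:\mathcal X\times\Theta\to\mathbb R$ be real analytic. The symbol $\nabla$ always denotes differentiation in the parameter. A *design* is a compactly supported probability measure on $\mathcal X$. A local minimum of (1.2) is *spurious* if $R>0$ there. Thus $\boldsymbol\theta^*$ is safe if one neighborhood of it is free of spurious local minima for all designs.

We allow redundant parametrizations. The *effective dimension* of the model is

$$d=\max_{\boldsymbol\theta\in\Theta}\ \dim\operatorname{span}\{\nabla h(\mathbf x,\boldsymbol\theta):\mathbf x\in\mathcal X\}.\tag{2.1}$$

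### 2.2 Implicit Perceptrons

The model is an *implicit perceptron near* $\boldsymbol\theta_0$ if there are a neighborhood $U$ of $\boldsymbol\theta_0$, an analytic submersion $\psi$ of $U$ onto a convex open set $\mathcal B\subset\mathbb R^d$, and an analytic function $H$ such that

1. $h(\mathbf x,\boldsymbol\theta)=H(\mathbf x,\psi(\boldsymbol\theta))$ on $\mathcal X\times U$;
2. for every $\mathbf x\in\mathcal X$ and $\boldsymbol\beta\in\mathcal B$, some hyperplane $\Pi$ through $\boldsymbol\beta$ has $H(\mathbf x,\cdot)$ constant on $\Pi\cap\mathcal B$.

We call $\boldsymbol\beta=\psi(\boldsymbol\theta)$ *flat coordinates*. The implicit perceptron is *monotone* if each $H(\mathbf x,\cdot)$ is monotone on every segment in $\mathcal B$. It is essential that $\mathcal B$ be open: embedding the model as a curved subset of a larger linear model does not qualify.

To recover (1.3), suppose that $\nabla H(\mathbf x,\boldsymbol\beta_0)\ne\mathbf 0$, and take an analytic curve $\mathbf c$ through $\boldsymbol\beta_0$ with $H(\mathbf x,\mathbf c(t))=t$. Near $\boldsymbol\beta_0$, the equation $H(\mathbf x,\boldsymbol\beta)=t$ is then (1.3) with $\boldsymbol\phi=\nabla H(\mathbf x,\mathbf c(t))$ and $g=\langle\boldsymbol\phi,\mathbf c(t)\rangle$. Moreover,

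$$\partial_t\big[g-\langle\boldsymbol\phi,\boldsymbol\beta\rangle\big]=1+\langle\partial_t\boldsymbol\phi,\mathbf c(t)-\boldsymbol\beta\rangle,\tag{2.2}$$

which is close to one there.

### 2.3 A Differential Criterion

At a given $\boldsymbol\theta$, consider the following linear system for a symmetric bilinear map $\Gamma:\mathbb R^p\times\mathbb R^p\to\mathbb R^p$:

$$\mathbf v^\top\nabla^2h(\mathbf x,\boldsymbol\theta)\mathbf v=\langle\nabla h(\mathbf x,\boldsymbol\theta),\Gamma(\mathbf v,\mathbf v)\rangle\quad\text{whenever }\nabla h(\mathbf x,\boldsymbol\theta)\neq\mathbf 0\text{ and }\mathbf v\perp\nabla h(\mathbf x,\boldsymbol\theta).\tag{2.3}$$

A change of coordinates alters the Hessian by a term of the form on the right-hand side. Hence the solvability of (2.3) does not depend on the coordinates. In flat coordinates $\Gamma=0$ is a solution.

The intuition linking safety to (2.3) is as follows. If $d$ noiseless observations admit a second, isolated interpolant, then spreading the design slightly turns that interpolant into a spurious minimum. To avoid this, a curve along which $d-1$ predictions are constant must have second-order contact with every level set tangent to it. Such curves behave like lines, and the surfaces on which $d-2$ predictions are constant behave like planes. With two or more input directions there are enough planes to force projective geometry.

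## 3 Theoretical Results

### 3.1 Theory of Classification

**Assumption 1.** `Multivariate-Input`. At some $(\mathbf x,\boldsymbol\theta)$, the matrix $[\nabla h,\ \partial_{x_1}\nabla h,\ \dots,\ \partial_{x_m}\nabla h]$ has rank at least three.

The assumption says that the direction of $\nabla h$ sweeps out at least a surface as $\mathbf x$ varies. It implies $d\ge3$, and §5.2 shows that it cannot be dropped. We call $\boldsymbol\theta$ *regular* if it attains the maximum in (2.1) and satisfies the rank condition for some $\mathbf x$. By analyticity, the regular parameters form an open set whose complement is Lebesgue null.

For a sample from (1.1), we write $L(\boldsymbol\theta)=(2n)^{-1}\sum_{i=1}^n[y_i-h(\mathbf x_i,\boldsymbol\theta)]^2$.

**Theorem 1.** Under Assumption 1, exactly one of the following holds.

(A) The model is an implicit perceptron near every regular parameter.

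(B) The model is an implicit perceptron near no regular parameter, and almost every $\boldsymbol\theta^*\in\Theta$ is unsafe.

Case (A) holds if and only if (2.3) is solvable at every regular parameter.

In case (B), for almost every $\boldsymbol\theta^*$ and every neighborhood $U$ of it, there are a design with a smooth density and a constant $c>0$ with the following property. For i.i.d. observations with independent centered noise of finite variance, $L$ has a local minimum $\widehat{\boldsymbol\theta}\in U$ with $R(\widehat{\boldsymbol\theta})\ge c$, with probability tending to one. If $p=d$, the same holds for $L+\lambda\|\cdot\|_1$ whenever $\lambda\to0$.

A design with a density identifies an analytic regression function. The failure in case (B) is therefore a failure of optimization and not of identification. The next theorem supplies the exact condition for safety.

**Theorem 2.** Under Assumption 1, the following are equivalent for a regular $\boldsymbol\theta_0$.

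(a) All parameters in some neighborhood of $\boldsymbol\theta_0$ are safe.

(b) The model is a monotone implicit perceptron near $\boldsymbol\theta_0$.

(c) Some neighborhood $U$ of $\boldsymbol\theta_0$ contains no spurious local minimum, for any design and any $\boldsymbol\theta^*\in U$.

In particular, a model that never has a spurious local minimum is a monotone implicit perceptron near almost every parameter.

Flat coordinates are unique up to projective transformations (Lemma 10). If they range over all of $\mathbb R^d$, then hyperplanes carrying different values are disjoint and hence parallel. In that case $H(\mathbf x,\boldsymbol\beta)=f_{\mathbf x}(\langle\boldsymbol\phi(\mathbf x),\boldsymbol\beta\rangle)$, which is the model of Yang et al. (2015) with a feature map and an input-dependent link.

### 3.2 Theory for Neural Networks

Let $\mathcal X=\mathbb R^m$, and let $\mathsf G=\mathrm{Aff}(\mathbb R^m)\times\mathrm{Aff}(\mathbb R)$ act on pairs $(\mathbf x,t)$. The model is *affinely closed* if there is an analytic map $(\mathsf g,\boldsymbol\theta)\mapsto\mathsf g\cdot\boldsymbol\theta\in\Theta$, with $\mathrm{id}\cdot\boldsymbol\theta=\boldsymbol\theta$, such that $\mathsf g$ carries the graph of $h(\cdot,\boldsymbol\theta)$ to the graph of $h(\cdot,\mathsf g\cdot\boldsymbol\theta)$.

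**Theorem 3.** Let $m\ge2$, and let the model be affinely closed and contain a nonconstant function. Then Assumption 1 holds. In case (A) of Theorem 1, there are integers $K\ge1$ and $n_0\ge n_1\ge\dots\ge n_K\ge0$ such that the space

$$V=\Big\{P(\mathbf x,t)=\sum_{k=0}^KP_k(\mathbf x)\,t^k:\ P_k\text{ is a polynomial of degree at most }n_k\Big\}\tag{3.1}$$

has dimension $d+1$, and every $h(\cdot,\boldsymbol\theta)$ satisfies $P(\mathbf x,h(\mathbf x,\boldsymbol\theta))\equiv0$ for some nonzero $P\in V$. The polynomials that occur in this way contain an open subset of $V$.

The case $K=1$ is rational regression, and it is polynomial regression when $n_1=0$.

**Corollary 4.** Let $f$ be analytic on $\mathbb R$ and not algebraic. Consider the scalar-valued network $h=A_\ell\circ f\circ A_{\ell-1}\circ\dots\circ f\circ A_0$, with $m\ge2$ inputs, $\ell\ge1$ hidden layers of arbitrary widths, and all affine maps $A_j$ free. Then case (B) of Theorem 1 holds.

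The tanh, logistic, softplus, SiLU and GELU activations are not algebraic, since they are nonconstant and approach their limits at $-\infty$ faster than any power.

### 3.3 Theory of Parameter Estimation

We now work in flat coordinates with fixed inputs and allow $d\gg n$. Analyticity is not needed here. We observe $y_i=h_i(\boldsymbol\beta^*)+\epsilon_i$ for $i\le n$, where $n\ge2$ and the $\epsilon_i$ are independent, centered and sub-Gaussian with variance proxy $\sigma^2$. The vector $\boldsymbol\beta^*$ lies in a convex set $\mathcal B\subset\mathbb R^d$ and has support $\mathcal S$ of size $s^*\ge1$.

**Assumption 2.** `Smooth-Perceptron`$(a,b,M,\Lambda)$. For each $i$ there are an open interval $I_i$ and $C^2$ functions $g_i,\boldsymbol\phi_i$ on $I_i$ with the following properties. For every $\boldsymbol\beta\in\mathcal B$, the value $h_i(\boldsymbol\beta)\in I_i$ is a root of $G_i(t,\boldsymbol\beta)=g_i(t)-\langle\boldsymbol\phi_i(t),\boldsymbol\beta\rangle$, and

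$$0<1/b\le\partial_tG_i\le1/a,\qquad|\partial_t^2G_i|\le M\qquad\text{on }I_i\times\mathcal B.$$

The coordinates $\phi_{ij}$ belong to a Hilbert space $\mathcal H_i$ of functions on $I_i$ whose norm dominates both $\sup|u|$ and $\sup|u'|$, and $\max_jn^{-1}\sum_i\|\phi_{ij}\|_{\mathcal H_i}^4\le\Lambda^2$.

For a perceptron with $f'\in[a,b]$ and bounded $f''$, we may take $\mathcal B=\mathbb R^d$ and let $\mathcal H_i$ consist of the constants. On a bounded interval we may take the Sobolev space $H^2$ with a rescaled norm. By (2.2), every analytic implicit perceptron satisfies the assumption locally, on compact sets of inputs where its gradient does not vanish.

**Assumption 3.** `Restricted-Eigenvalue`$(\kappa)$. Let $\mathbf z_i=\boldsymbol\phi_i(h_i(\boldsymbol\beta^*))$. For some $\kappa>0$, we have $n^{-1}\sum_i\langle\mathbf z_i,\boldsymbol\delta\rangle^2\ge\kappa\|\boldsymbol\delta\|_2^2$ whenever $\|\boldsymbol\delta_{\mathcal S^c}\|_1\le4\|\boldsymbol\delta_{\mathcal S}\|_1$.

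A point $\widehat{\boldsymbol\beta}\in\mathcal B$ is *stationary* if, for some $\boldsymbol\zeta\in\partial\|\widehat{\boldsymbol\beta}\|_1$, we have $\langle\nabla L(\widehat{\boldsymbol\beta})+\lambda\boldsymbol\zeta,\boldsymbol\beta-\widehat{\boldsymbol\beta}\rangle\ge0$ for all $\boldsymbol\beta\in\mathcal B$.

**Theorem 5.** Under Assumptions 2 and 3, there is $C_0=C_0(a,b,M,\Lambda)$ such that the following holds. Let $\lambda>0$ satisfy $\lambda\ge C_0\sigma(1+\sigma)\sqrt{\log(nd)/n}$. With probability at least $1-C_0/n$, every stationary point satisfies

$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2\le C_1\sqrt{s^*}\lambda\quad\text{and}\quad\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_1\le5C_1s^*\lambda,\qquad C_1=\max\{5,\ 4b/(a^3\kappa)\}.$$

The class contains the linear model. For fixed $\sigma$, the $\ell_2$-rate is therefore optimal over the class, up to the argument of the logarithm (Raskutti et al., 2011).

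## 4 Connection to Prior Work

The implication from (b) to (c) in Theorem 2 is the familiar quasiconvexity argument, which also underlies generalized rational approximation (Cheney and Loeb, 1964). The new direction is the converse.

Mairhuber (1956) shows that linear interpolation in several variables cannot be unique for every set of nodes, and Braess (1972) extends this to nonlinear varisolvent families. Those theorems restrict the input domain. Safety allows degenerate sets of nodes and forbids only a second isolated interpolant, and we use it to identify the family. The closest analogue we know is the theorem of Enriques (1893). It states that an algebraic system of irreducible curves on a surface, of dimension $r\ge2$ and with one member through $r$ general points, is a linear system. Our hypothesis is local and real, and we assume no algebraic structure.

The idea that an abundance of totally geodesic surfaces forces projective flatness goes back to the axiom of planes of Cartan (1928). Passing from a system of curves to a connection belongs to the geometry of paths (Douglas, 1927), which Chern and Griffiths (1978) use to linearize webs. The last step of our argument is the flatness theorem of Weyl (1921). Our task is to extract this geometry from the absence of spurious minima.

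For the ordinary perceptron with a smooth link, results like Theorem 5 appear in Mei et al. (2018) and Foster et al. (2018) for bounded parameter sets. We do not rely on Lemma 6 of Yang et al. (2015), whose proof bounds the noise at one fixed parameter. A stationary point depends on the data, so we prove a uniform bound, at the price of a second derivative. That proof combines offset symmetrization, as in Liang et al. (2015), with a vector contraction in the spirit of Maurer (2016).

## 5 Examples

### 5.1 Multivariate Inputs

If $g-\langle\boldsymbol\phi,\boldsymbol\beta\rangle$ is strictly increasing in $t$, the sublevel and superlevel sets of its root are cut out by half-spaces. The root is then monotone on segments. This covers the first three examples.

**Divisive normalization.** The model $f\big(\langle\mathbf u,\boldsymbol\beta\rangle/(1+\langle\mathbf w,\boldsymbol\beta\rangle)\big)$, with input $(\mathbf u,\mathbf w)$, has $g=f^{-1}(t)$ and $\boldsymbol\phi=\mathbf u-f^{-1}(t)\mathbf w$. Suppose that $f$ is smooth with $f'>0$, the inputs have entries in $[-1,1]$, and $\mathcal B=\{\|\boldsymbol\beta\|_1\le1/2\}$. Then Assumption 2 holds with constants independent of $d$.

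**Softmax averages.** For $a_j>0$ and $\theta_0=0$, the model $\sum_je^{\theta_j}a_j(\mathbf x)c_j(\mathbf x)/\sum_je^{\theta_j}a_j(\mathbf x)$ takes the form (1.3) in the coordinates $\beta_j=e^{\theta_j}$.

**An algebraic neuron.** Let $f$ be the inverse of $t\mapsto t^3+t$, and let $c_1\neq0$. The network $c_0+c_1f(\mathbf w^\top\mathbf x+w_0)$ is the root of

$$(t-c_0)^3+c_1^2(t-c_0)-c_1^3(\mathbf w^\top\mathbf x+w_0)=0.$$

The $m+3$ free coefficients of this monic cubic are flat coordinates. So Corollary 4 fails without its hypothesis on $f$.

**Phase retrieval.** For $m\ge3$, the model $(\mathbf x^\top\boldsymbol\beta)^2$ falls in case (A) but is not monotone. Thus the monotonicity condition in Theorem 2 is not automatic.

### 5.2 Univariate Inputs

With a scalar input there is no rigidity at all. The following is a form of the classical Chebyshev system argument (Rice, 1969).

**Proposition 6.** Let $m=1$, and suppose that the vectors $\partial_x^k\nabla h(x_0,\boldsymbol\theta_0)$, $0\le k<p$, are linearly independent. After restricting the model to suitable neighborhoods of $x_0$ and $\boldsymbol\theta_0$, every stationary point of $R$ has $R=0$, for every design and every $\boldsymbol\theta^*$.

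For example, the proposition applies to $h=\theta_1+\theta_2x+\theta_2^2x^4$ at the origin. At $\boldsymbol\theta=\mathbf 0$ and $\mathbf v=(-x,1)$, the left side of (2.3) is $2x^4$, while the right side has degree at most three in $x$. This model is therefore not an implicit perceptron near $\mathbf 0$.

## 6 Proof of the Main Results

We use two preliminary facts throughout.

**Reduced coordinates.** Near a regular parameter, choose $d$ inputs with independent gradients and put $\beta_i=h(\mathbf x_i,\boldsymbol\theta)$. Complete $\boldsymbol\beta=\psi(\boldsymbol\theta)$ to analytic coordinates $(\boldsymbol\beta,\boldsymbol\gamma)$ on a product of balls. By (2.1), every gradient of $h$ is a combination of the chosen ones. Hence $h=H(\mathbf x,\boldsymbol\beta)$ does not depend on $\boldsymbol\gamma$. The map $\boldsymbol\beta\mapsto H(\cdot,\boldsymbol\beta)$ is injective, and the vectors $\nabla H(\mathbf x,\boldsymbol\beta)$ span $\mathbb R^d$. Any other submersion to $\mathbb R^d$ through which $h$ factors differs from $\psi$ by a local analytic diffeomorphism.

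**Division.** Let $Q$ be a polynomial map into $\mathbb R^k$, $k\ge2$, in a variable $\mathbf r\in\mathbb R^k$ and possibly others. Then

$$Q\text{ is a multiple of }\mathbf r\text{ on a nonempty open set}\ \Longrightarrow\ Q=C\cdot\mathbf r\text{ for a scalar polynomial }C.\tag{6.1}$$

Indeed, $r_jQ_i=r_iQ_j$ holds identically, so $r_i$ divides $Q_i$ and the quotients agree.

### 6.1 Proof of Theorem 1

We call a regular parameter, with reduced coordinate $\boldsymbol\beta^*$, *ambiguous* if every neighborhood of $\boldsymbol\beta^*$ contains a point $\boldsymbol\beta'\ne\boldsymbol\beta^*$ that is an isolated solution of

$$H(\mathbf x_i,\cdot)=H(\mathbf x_i,\boldsymbol\beta^*),\qquad i=1,\dots,d,\tag{6.2}$$

for some inputs $\mathbf x_i$, which may depend on $\boldsymbol\beta'$. The next three lemmas are proved in §A.1.

**Lemma 7.** An ambiguous parameter is unsafe, and it satisfies the conclusion about $L$ in Theorem 1.

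For a regular $\boldsymbol\beta$, write $\boldsymbol\xi(\mathbf x)=\nabla H(\mathbf x,\boldsymbol\beta)$. We call $\mathbf x$ a *simple zero for* $\mathbf v$ if the function $\langle\boldsymbol\xi(\cdot),\mathbf v\rangle$ vanishes at $\mathbf x$ and its derivative in the input does not.

**Lemma 8** (General position)**.** At a regular $\boldsymbol\beta$ there are a two-dimensional subspace $E_0\subset\mathbb R^d$, a nonzero $\mathbf v_0\in E_0$, and simple zeros $\mathbf x_1,\dots,\mathbf x_{d-1}$ for $\mathbf v_0$, with the following properties.

(G1) For $\mathbf v$ near $\mathbf v_0$ there are inputs $\mathbf x_i(\mathbf v)$, $i\le d-1$, analytic in $\mathbf v$ and equal to $\mathbf x_i$ at $\mathbf v_0$, whose gradients $\boldsymbol\xi$ form a basis of $\mathbf v^\perp$.

(G2) For planes $E$ near $E_0$ there are inputs $\mathbf x_i(E)$, $i\le d-2$, continuous in $E$ and equal to $\mathbf x_i$ at $E_0$, whose gradients form a basis of $E^\perp$.

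**Lemma 9.** Let $\mathsf D$ be an analytic torsion-free connection on an open subset of $\mathbb R^d$, $d\ge3$, whose Christoffel symbols satisfy $\sum_k\Gamma^k_{kj}=0$. Suppose that at each point its curvature satisfies $\Omega(\mathbf v,\mathbf w)\mathbf w\in\operatorname{span}\{\mathbf v,\mathbf w\}$ for a nonempty open set of pairs $(\mathbf v,\mathbf w)$. Then near each point there are analytic coordinates in which all geodesics are straight.

*Proof of Theorem 1.* Let $\mathcal Z$ be the set of regular parameters at which (2.3) is solvable. Since $h$ does not depend on $\boldsymbol\gamma$, the system is solvable for $h$ if and only if it is solvable for $H$. In Steps 1 and 2 we fix a regular $\boldsymbol\beta$ that is not ambiguous and show that it lies in $\mathcal Z$.

**Step 1: second-order contact.** Let $\mathbf v$ be near $\mathbf v_0$. By (G1), the solutions near $\boldsymbol\beta$ of the $d-1$ equations $H(\mathbf x_i(\mathbf v),\cdot)=H(\mathbf x_i(\mathbf v),\boldsymbol\beta)$ form an analytic curve $\mathbf c$, with $\mathbf c(0)=\boldsymbol\beta$ and $\mathbf c'(0)=\mathbf v$. The function

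$$q(\mathbf x,t)=\big[H(\mathbf x,\mathbf c(t))-H(\mathbf x,\boldsymbol\beta)\big]/t$$

is analytic, and $q(\mathbf x,0)=\langle\boldsymbol\xi(\mathbf x),\mathbf v\rangle$.

Let $\mathbf x$ be any simple zero for $\mathbf v$. The implicit function theorem gives a path of inputs $\widetilde{\mathbf x}(t)$ with $\widetilde{\mathbf x}(0)=\mathbf x$ and $q(\widetilde{\mathbf x}(t),t)=0$. Suppose that $\partial_tq(\mathbf x,0)\ne0$. Then for small $t\neq0$, the function $q(\widetilde{\mathbf x}(t),\cdot)$ has an isolated zero at $t$. So $\mathbf c(t)$ is an isolated solution of the $d$ equations given by the inputs $\mathbf x_i(\mathbf v)$ and $\widetilde{\mathbf x}(t)$, and $\boldsymbol\beta$ is ambiguous.

This contradiction shows that $\partial_tq(\mathbf x,0)=0$. With $\mathbf w(\mathbf v)=-\mathbf c''(0)$, we obtain

$$\mathbf v^\top\nabla^2H(\mathbf x,\boldsymbol\beta)\mathbf v=\langle\boldsymbol\xi(\mathbf x),\mathbf w(\mathbf v)\rangle\quad\text{for every simple zero }\mathbf x\text{ for }\mathbf v.\tag{6.3}$$

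**Step 2: $\mathbf w$ is quadratic modulo $\mathbf v$.** After a linear change of coordinates, $\mathbf v_0=(1,\mathbf 0)$ and $E_0$ is spanned by $(1,\mathbf 0)$ and $(0,\mathbf r_0)$. Let $\mathbf v=(1,\mathbf u)$ with $\mathbf u\in\mathbb R^{d-1}$ small. Subtracting a multiple of $\mathbf v$ does not affect (6.3), so we may take $\mathbf w(\mathbf v)=(0,F(\mathbf u))$. The equations (6.3) at the inputs $\mathbf x_i(\mathbf v)$ determine $F(\mathbf u)$ and show that $F$ is analytic.

For $(\mathbf u,\mathbf r)$ near $(\mathbf 0,\mathbf r_0)$, let $E$ be spanned by $(1,\mathbf u)$ and $(0,\mathbf r)$. For small $t$, each input $\mathbf x_i(E)$ of (G2) is a simple zero for $(1,\mathbf u+t\mathbf r)$. By (6.3), the function

$$t\mapsto\big\langle\boldsymbol\xi(\mathbf x_i(E)),\,(0,F(\mathbf u+t\mathbf r))\big\rangle$$

is a polynomial of degree at most two. Its third derivative vanishes for each $i\le d-2$, so $(0,D^3F(\mathbf u)[\mathbf r,\mathbf r,\mathbf r])\in E$. Therefore

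$$D^3F(\mathbf u)[\mathbf r,\mathbf r,\mathbf r]\ \text{ is a multiple of }\mathbf r.\tag{6.4}$$

By (6.1) this holds for all $\mathbf r$.

Differentiating (6.4) in $\mathbf u$ shows that $D^4F(\mathbf u)[\mathbf r',\mathbf r,\mathbf r,\mathbf r]$ is a multiple of $\mathbf r$ for every $\mathbf r'$. In particular, $D^4F(\mathbf u)[\mathbf r,\mathbf r,\mathbf r,\mathbf r]=C(\mathbf r)\mathbf r$ for a polynomial $C$. Differentiating this identity in $\mathbf r$ gives

$$4D^4F(\mathbf u)[\mathbf r',\mathbf r,\mathbf r,\mathbf r]=(\partial_{\mathbf r'}C)\,\mathbf r+C(\mathbf r)\,\mathbf r'.$$

Since $d-1\ge2$, we can take $\mathbf r'$ independent of $\mathbf r$, which forces $C=0$. Hence $D^4F=0$. By (6.4) and (6.1),

$$F(\mathbf u)=F_2(\mathbf u)+B(\mathbf u)\,\mathbf u,$$

where $F_2$ has degree at most two and $B$ is a quadratic form. Modulo $\mathbf v$, the vector $\mathbf w(\mathbf v)$ equals $(-B(\mathbf u),F_2(\mathbf u))$. This has degree at most two in $\mathbf u$, so it equals $\Gamma(\mathbf v,\mathbf v)$ for a symmetric bilinear map $\Gamma$.

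Let $N_{\mathbf x}(\mathbf v)=\mathbf v^\top\nabla^2H(\mathbf x,\boldsymbol\beta)\mathbf v-\langle\boldsymbol\xi(\mathbf x),\Gamma(\mathbf v,\mathbf v)\rangle$. For $\mathbf x$ near $\mathbf x_1$, this quadratic form vanishes on a nonempty open subset of $\boldsymbol\xi(\mathbf x)^\perp$, by (6.3) and homogeneity. It therefore vanishes on all of $\boldsymbol\xi(\mathbf x)^\perp$, that is,

$$N_{\mathbf x}\big(\|\boldsymbol\xi(\mathbf x)\|_2^2\,\mathbf e-\langle\boldsymbol\xi(\mathbf x),\mathbf e\rangle\,\boldsymbol\xi(\mathbf x)\big)=0\quad\text{for all }\mathbf e.\tag{6.5}$$

The left side is analytic in $\mathbf x$, so (6.5) holds on all of $\mathcal X$. This is (2.3).

**Step 3: $\mathcal Z$ is null or contains every regular parameter.** We first solve the homogeneous version of (2.3) at a regular parameter, in the coordinates $(\boldsymbol\beta,\boldsymbol\gamma)$. Let $S=(S_{\boldsymbol\beta},S_{\boldsymbol\gamma})$ be a solution. By (G1), $S_{\boldsymbol\beta}(\mathbf v,\mathbf v)$ is a multiple of $\mathbf v_{\boldsymbol\beta}$ whenever $\mathbf v_{\boldsymbol\beta}$ is near $\mathbf v_0$. By (6.1), the solutions are exactly

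$$S_{\boldsymbol\beta}(\mathbf v,\mathbf v)=\alpha(\mathbf v)\,\mathbf v_{\boldsymbol\beta}\ \text{ with }\alpha\text{ linear},\qquad S_{\boldsymbol\gamma}\text{ arbitrary}.\tag{6.6}$$

So the system has the same rank $r$ at every regular parameter.

Now write (2.3) in the original coordinates in the form (6.5). There is one equation for each pair $(\mathbf x,\mathbf e)$, and its coefficients are analytic on $\Theta$. Every minor of order $r+1$ of the augmented system vanishes on $\mathcal Z$. If $\mathcal Z$ is not null, these minors vanish identically, and the system is solvable at every regular parameter.

**Step 4: if $\mathcal Z$ contains every regular parameter, then (A) holds.** Work in reduced coordinates near a regular parameter. Adding the solution (6.6) to $\Gamma$ changes $\sum_k\Gamma^k_{kj}$ by $(d+1)\alpha_j/2$. Hence (2.3) has a unique solution with $\sum_k\Gamma^k_{kj}=0$. By Cramer's rule it is analytic in $\boldsymbol\beta$. Let $\mathsf D$ be the connection with these Christoffel symbols.

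Let $u=H(\mathbf x,\cdot)$. Where $\nabla u\ne\mathbf 0$, let $X$ and $Y$ be vector fields with $Xu=Yu=0$. Then

$$0=X(Yu)=\big[X^\top\nabla^2u\,Y-\langle\nabla u,\Gamma(X,Y)\rangle\big]+\langle\nabla u,\mathsf D_XY\rangle.$$

The bracket vanishes by (2.3) and polarization. So the fields tangent to the level sets of $u$ are closed under $\mathsf D$, and these level sets are totally geodesic.

The fields tangent to the common level sets of $d-2$ such functions with independent gradients are then also closed under $\mathsf D$, and hence under the curvature $\Omega$. By (G2), at each point the tangent planes of these surfaces fill an open set of planes. Lemma 9 now gives coordinates, on a ball $\mathcal B$, in which geodesics are straight.

In these coordinates, suppose that $\nabla u(\boldsymbol\beta)\neq\mathbf 0$. The level set through $\boldsymbol\beta$ contains an initial piece of every geodesic tangent to it. By analyticity along chords, $u$ is constant on the intersection of $\mathcal B$ with the tangent hyperplane. If $\nabla u(\boldsymbol\beta)=\mathbf 0$, then either $u$ is constant, or $\boldsymbol\beta$ is a limit of points with nonzero gradient. In the latter case, a subsequential limit of their hyperplanes has the required property. This proves (A).

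**Step 5: if $\mathcal Z$ is null, then (B) holds.** Flat coordinates near a regular parameter would give an open subset of $\mathcal Z$, so there are none. By Steps 1 and 2, every regular parameter outside $\mathcal Z$ is ambiguous. Lemma 7 gives the remaining claims. $\square$

### 6.2 Proof of Theorem 2

*Proof.* Clearly (c) implies (a).

Assume (b). For $\boldsymbol\beta,\boldsymbol\beta^*\in\mathcal B$, the residual $H(\mathbf x,(1-t)\boldsymbol\beta+t\boldsymbol\beta^*)-H(\mathbf x,\boldsymbol\beta^*)$ is monotone in $t\in[0,1]$ and vanishes at $t=1$. Being analytic, it is either identically zero or strictly monotone. So if $R(\boldsymbol\beta)>0$, then $R$ strictly decreases along the segment. Since $\psi$ is an open map, no point of $U$ above $\boldsymbol\beta$ is a local minimum. This proves (c).

Assume (a). Then case (B) is excluded, and Theorem 1 gives flat coordinates. By Lemma 7, we may shrink $\mathcal B$ to a ball of regular points none of which is ambiguous.

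Suppose that $u=H(\mathbf x,\cdot)$ is not monotone on some segment. By analyticity, its restriction to the segment has a strict local extremum at an interior point $\boldsymbol\beta$. We treat a maximum; a minimum is symmetric. Let $\Pi$ be a hyperplane through $\boldsymbol\beta$ on which $u$ is constant. The segment is transversal to $\Pi$. Apply Lemma 8 at $\boldsymbol\beta$, and choose $\mathbf v$ near $\mathbf v_0$ that is also transversal to $\Pi$.

Let $\boldsymbol\beta_k\to\boldsymbol\beta$ along the segment from one side, and let $\Pi_k$ be a hyperplane through $\boldsymbol\beta_k$ on which $u$ is constant. Since $u(\boldsymbol\beta_k)<u(\boldsymbol\beta)$, the hyperplanes $\Pi_k$ and $\Pi$ do not meet in $\mathcal B$. It follows that $\Pi_k\to\Pi$, because any other limit would cross $\Pi$ at $\boldsymbol\beta$. Hence $\Pi_k$ meets the line $\boldsymbol\beta+\mathbb R\mathbf v$ at points that tend to $\boldsymbol\beta$ and lie on the same side of $\Pi$ as $\boldsymbol\beta_k$.

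Using both sides of the segment, we find arbitrarily small $t_-<0<t_+$ with $u(\boldsymbol\beta+t_\pm\mathbf v)<u(\boldsymbol\beta)$. Put

$$q(\mathbf x',t)=\big[H(\mathbf x',\boldsymbol\beta+t\mathbf v)-H(\mathbf x',\boldsymbol\beta)\big]/t.$$

Then $q(\mathbf x,t_+)<0<q(\mathbf x,t_-)$. The analytic function $q(\cdot,0)=\langle\boldsymbol\xi(\cdot),\mathbf v\rangle$ is not identically zero. So some $\mathbf x'$ near $\mathbf x$ keeps both inequalities and has $q(\mathbf x',0)\ne0$. The analytic function $q(\mathbf x',\cdot)$ then has an isolated zero $t\ne0$ in $(t_-,t_+)$.

Near $\boldsymbol\beta$, the common level set of the $d-1$ functions $H(\mathbf x_i(\mathbf v),\cdot)$ is the line $\boldsymbol\beta+\mathbb R\mathbf v$, by (G1) and flatness. Therefore $\boldsymbol\beta+t\mathbf v$ is an isolated solution of the $d$ equations given by the inputs $\mathbf x_i(\mathbf v)$ and $\mathbf x'$. So $\boldsymbol\beta$ is ambiguous, a contradiction. This proves (b). $\square$

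### 6.3 Proof of Theorem 3 and Corollary 4

We need one more lemma, proved in §A.1.

**Lemma 10.** Two systems of flat coordinates near a regular parameter differ locally by a projective transformation.

*Proof of Theorem 3.* Choose $\boldsymbol\theta$, $i$ and $\mathbf x$ with $\omega:=\partial_{x_i}h(\mathbf x,\boldsymbol\theta)\ne0$. Differentiating the action of $\mathsf G$ at the identity shows that the functions $\omega$, $x_1\omega$ and $x_2\omega$ all have the form $\langle\nabla h(\cdot,\boldsymbol\theta),\mathbf v\rangle$. The matrix of their values and their derivatives in $x_1$ and $x_2$ has determinant $\omega^3\ne0$. This gives Assumption 1.

Assume (A), and take flat coordinates near a regular point $\boldsymbol\beta_0$. For $\mathsf g$ near the identity, the action induces an analytic map $T_{\mathsf g}$ near $\boldsymbol\beta_0$, such that $\mathsf g$ carries the graph of $H(\cdot,\boldsymbol\beta)$ to that of $H(\cdot,T_{\mathsf g}\boldsymbol\beta)$. Since $\boldsymbol\beta\mapsto H(\cdot,\boldsymbol\beta)$ is locally injective, $T_{\mathsf g\mathsf g'}=T_{\mathsf g}T_{\mathsf g'}$.

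Write $\mathsf g=(A,A')$. Then $H(A\mathbf x,T_{\mathsf g}\boldsymbol\beta)=A'(H(\mathbf x,\boldsymbol\beta))$, so $T_{\mathsf g}\boldsymbol\beta$ is again a system of flat coordinates. By Lemma 10, $(1,T_{\mathsf g}\boldsymbol\beta)$ is proportional to $\mathbf M_{\mathsf g}(1,\boldsymbol\beta)$ for a unique $\mathbf M_{\mathsf g}\in\mathrm{SL}_{d+1}$ near the identity. The map $\rho(\mathsf g)=\mathbf M_{\mathsf g}^{-\top}$ is a continuous local homomorphism.

Choose $\mathbf x_0$ with $\nabla H(\mathbf x_0,\boldsymbol\beta_0)\neq\mathbf 0$, and put $\mathbf z_0=(\mathbf x_0,H(\mathbf x_0,\boldsymbol\beta_0))$. For $\mathbf z=(\mathbf x,t)$ near $\mathbf z_0$, the set $\{H(\mathbf x,\cdot)=t\}$ coincides near $\boldsymbol\beta_0$ with one hyperplane $\{\langle\Phi(\mathbf z),(1,\boldsymbol\beta)\rangle=0\}$. The vector $\Phi(\mathbf z)$ is determined up to scale, and

$$\Phi(\mathsf g\mathbf z)\ \text{ is proportional to }\ \rho(\mathsf g)\Phi(\mathbf z).\tag{6.7}$$

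A small translation by $\mathbf w\in\mathbb R^{m+1}$ is represented by $\exp\mathbf N(\mathbf w)$, where $\mathbf N$ is linear and its values commute. Conjugation by a dilation with ratio $c$ near one shows that $\mathbf N(\mathbf w)$ is similar to $c\,\mathbf N(\mathbf w)$. Hence $\mathbf N(\mathbf w)$ is nilpotent. By (6.7), we may take

$$\Phi(\mathbf z)=\exp\big(\mathbf N(\mathbf z-\mathbf z_0)\big)\Phi(\mathbf z_0),$$

which is a polynomial in $\mathbf z$. Let $V$ be the span of its $d+1$ components. For $\boldsymbol\beta$ near $\boldsymbol\beta_0$, the polynomial $\langle\Phi,(1,\boldsymbol\beta)\rangle$ vanishes on the graph of $H(\cdot,\boldsymbol\beta)$ near $\mathbf x_0$, and hence on the whole graph.

The components of $\Phi$ are linearly independent. Indeed, suppose that $\langle\Phi,(e_0,\mathbf e)\rangle\equiv0$. At $\mathbf z=(\mathbf x,H(\mathbf x,\boldsymbol\beta))$, the vector $\Phi(\mathbf z)$ is proportional to $(-\langle\nabla H,\boldsymbol\beta\rangle,\nabla H)$. So $\langle\nabla H(\mathbf x,\boldsymbol\beta),\mathbf e-e_0\boldsymbol\beta\rangle=0$ for $\mathbf x$ near $\mathbf x_0$, and then for all $\mathbf x$. This gives $\mathbf e=e_0\boldsymbol\beta$ for all $\boldsymbol\beta$ near $\boldsymbol\beta_0$, whence $(e_0,\mathbf e)=\mathbf 0$. Thus $\dim V=d+1$, and the nonzero multiples of the polynomials $\langle\Phi,(1,\boldsymbol\beta)\rangle$ fill an open subset of $V$.

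We next identify $V$. It is invariant under translations. Let $\mathsf g$ be near the identity, fix $\mathbf z_0$, and have linear part $\mathbf J$. Then $\rho(\mathsf g)\mathbf N(\mathbf w)\rho(\mathsf g)^{-1}=\mathbf N(\mathbf J\mathbf w)$, and $\rho(\mathsf g)\Phi(\mathbf z_0)=c\,\Phi(\mathbf z_0)$ for some $c\ne0$. It follows that $\Phi(\mathsf g\mathbf z)=c^{-1}\rho(\mathsf g)\Phi(\mathbf z)$, so $V$ is invariant under $\mathsf g$ as well. Differentiating, we find that $V$ is invariant under

$$\partial_t,\qquad t\,\partial_t,\qquad\partial_{x_i},\qquad x_j\partial_{x_i}.$$

The operators $t\partial_t$ and $x_i\partial_{x_i}$ show that $V$ is spanned by monomials. The others show that if $t^k\mathbf x^{\boldsymbol\nu}\in V$, then $t^{k'}\mathbf x^{\boldsymbol\nu'}\in V$ whenever $k'\le k$ and $|\boldsymbol\nu'|\le|\boldsymbol\nu|$. This is (3.1). We have $K\ge1$ because a nonzero element of $V$ vanishes on a graph.

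Finally, let $P^{(0)},\dots,P^{(d)}$ be a basis of $V$. The Gram determinant of the functions $P^{(j)}(\mathbf x,h(\mathbf x,\boldsymbol\theta))$ in $L^2([0,1]^m)$ is analytic in $\boldsymbol\theta$ and vanishes on an open set. It therefore vanishes on $\Theta$. The resulting relation extends from the cube to $\mathbb R^m$ by analyticity. $\square$

*Proof of Corollary 4.* The network is affinely closed, with $\mathsf G$ acting on $A_0$ and $A_\ell$. Suppose that (A) holds. By compactness of the unit sphere of $V$, every pointwise limit of networks also satisfies a nonzero equation from $V$.

Choose $u_0$ with $f'(u_0)\ne0$. As $\eta\to0$, the function $[f(u_0+\eta u)-f(u_0)]/[\eta f'(u_0)]$ converges to $u$ locally uniformly. Using one neuron in each layer, we conclude that $\mathbf x\mapsto f(x_1)$ is a pointwise limit of networks. So $P(\mathbf x,f(x_1))\equiv0$ for some nonzero polynomial $P$. Fixing generic values of $x_2,\dots,x_m$ shows that $f$ is algebraic, a contradiction. $\square$

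### 6.4 Proof of Theorem 5

*Proof.* For $\boldsymbol\beta\in\mathcal B$, put $\boldsymbol\delta=\boldsymbol\beta-\boldsymbol\beta^*$, $\Delta_i=h_i(\boldsymbol\beta)-h_i(\boldsymbol\beta^*)$ and $T_i=\langle\nabla h_i(\boldsymbol\beta),\boldsymbol\delta\rangle$. Implicit differentiation gives $\nabla h_i=\boldsymbol\phi_i(h_i)/\partial_tG_i$. Since $G_i$ is affine in $\boldsymbol\beta$,

$$T_i=\frac{G_i(h_i(\boldsymbol\beta),\boldsymbol\beta^*)}{\partial_tG_i(h_i(\boldsymbol\beta),\boldsymbol\beta)},\qquad G_i(h_i(\boldsymbol\beta^*),\boldsymbol\beta)=-\langle\mathbf z_i,\boldsymbol\delta\rangle.\tag{6.8}$$

The mean value theorem now gives

$$T_i=\omega_i\Delta_i\ \text{ with }\omega_i\in[a/b,\,b/a],\qquad|\Delta_i|\ge a\,|\langle\mathbf z_i,\boldsymbol\delta\rangle|.\tag{6.9}$$

The next lemma, proved in §A.2, controls the noise uniformly over $\mathcal B$.

**Lemma 11.** If $C_0$ is large enough, then with probability at least $1-C_0/n$,

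$$W:=\sup_{\boldsymbol\beta\in\mathcal B}\Big\{\frac1n\sum_{i=1}^n(\epsilon_i-\Delta_i/2)\,T_i-\frac\lambda2\|\boldsymbol\delta\|_1\Big\}\le\frac{\lambda^2}2.$$

We work on this event and evaluate $\boldsymbol\delta$, $\Delta_i$ and $T_i$ at a stationary point $\widehat{\boldsymbol\beta}$. Testing stationarity against $\boldsymbol\beta^*$ gives

$$\frac1n\sum_{i=1}^n(\Delta_i-\epsilon_i)T_i=\langle\nabla L(\widehat{\boldsymbol\beta}),\boldsymbol\delta\rangle\le\lambda\big(\|\boldsymbol\beta^*\|_1-\|\widehat{\boldsymbol\beta}\|_1\big)\le\lambda\big(\|\boldsymbol\delta_{\mathcal S}\|_1-\|\boldsymbol\delta_{\mathcal S^c}\|_1\big).$$

Combining this with Lemma 11 and (6.9), we obtain

$$\frac{a^3}{2bn}\sum_{i=1}^n\langle\mathbf z_i,\boldsymbol\delta\rangle^2\le\frac{3\lambda}2\|\boldsymbol\delta_{\mathcal S}\|_1-\frac\lambda2\|\boldsymbol\delta_{\mathcal S^c}\|_1+\frac{\lambda^2}2.\tag{6.10}$$

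If $\|\boldsymbol\delta_{\mathcal S}\|_1\le\lambda$, then (6.10) gives $\|\boldsymbol\delta\|_1\le5\lambda$, and both bounds follow. Otherwise the right side of (6.10) is at most $2\lambda\|\boldsymbol\delta_{\mathcal S}\|_1-\lambda\|\boldsymbol\delta_{\mathcal S^c}\|_1/2$. In that case $\|\boldsymbol\delta_{\mathcal S^c}\|_1\le4\|\boldsymbol\delta_{\mathcal S}\|_1$, and Assumption 3 yields

$$\frac{a^3\kappa}{2b}\|\boldsymbol\delta\|_2^2\le2\lambda\sqrt{s^*}\,\|\boldsymbol\delta\|_2.$$

Together with $\|\boldsymbol\delta\|_1\le5\sqrt{s^*}\|\boldsymbol\delta\|_2$, this proves the theorem. $\square$

## 7 Conclusion

Among analytic regression models with multivariate input, the monotone implicit perceptrons are exactly those whose risk is locally free of spurious minima under every design. The sparse estimation theory of the perceptron extends to this class. Fully connected networks with the usual smooth activations lie outside it, so a landscape guarantee for their generic parameters must use an assumption on the design.

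The results have limits. The classification is local in the parameter and does not cover piecewise analytic activations such as ReLU. The unfavorable designs are concentrated near $d$ inputs and may be poorly conditioned. Case (B) also leaves out a null set of true parameters, which may include those that describe a smaller network inside a larger one.

## A Proof of Auxiliary Results

### A.1 Auxiliary Results for Classification

*Proof of Lemma 7.* Shrink $U$ so that it lies in the domain of the reduced coordinates. Choose $\boldsymbol\beta'\in\psi(U)$ and inputs as in (6.2). Let $\mathbb B\subset\psi(U)$ be a closed ball centered at $\boldsymbol\beta'$ that contains no other solution of (6.2). In particular $\boldsymbol\beta^*\notin\mathbb B$.

Under the uniform design on the $d$ inputs, $R(\boldsymbol\beta')=0<\min_{\partial\mathbb B}R$. Convolve this design with a smooth kernel of small support. The risk changes by a uniformly small amount on $\mathbb B$, so $R(\boldsymbol\beta')<\min_{\partial\mathbb B}R$ still holds. The support of the new design has nonempty interior. By analyticity, $R(\boldsymbol\beta)=0$ now implies $H(\cdot,\boldsymbol\beta)=H(\cdot,\boldsymbol\beta^*)$, and so $\boldsymbol\beta=\boldsymbol\beta^*$. Hence

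$$0<c:=\min_{\mathbb B}R<\min_{\partial\mathbb B}R.$$

A minimizer over $\mathbb B$ is interior, and each of its preimages in $U$ is a spurious local minimum.

By the uniform law of large numbers, $2L\to R+\mathbb E\epsilon^2$ uniformly on $\mathbb B$ in probability. So, with probability tending to one, $L$ also attains its minimum over $\mathbb B$ at an interior point, where $R\ge c$. If $p=d$, then $\psi$ is a diffeomorphism and $\lambda\|\psi^{-1}(\cdot)\|_1\to0$ uniformly on $\mathbb B$, so the same argument applies. $\square$

*Proof of Lemma 8.* The rank condition and the condition $\boldsymbol\xi\neq\mathbf 0$ each hold on a dense open set of inputs. So at some input, $\boldsymbol\xi$, $\partial_j\boldsymbol\xi$ and $\partial_k\boldsymbol\xi$ are independent for some input coordinates $j,k$. Consider the following analytic functions on $\mathcal X^{d-1}$:

$$\det\big[\boldsymbol\xi(\mathbf x_1),\dots,\boldsymbol\xi(\mathbf x_{d-1}),\partial_j\boldsymbol\xi(\mathbf x_i)\big],\qquad i\le d-1,$$

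$$\det\big[\boldsymbol\xi(\mathbf x_1),\dots,\boldsymbol\xi(\mathbf x_{d-2}),\partial_j\boldsymbol\xi(\mathbf x_i),\partial_k\boldsymbol\xi(\mathbf x_i)\big],\qquad i\le d-2.$$

None is identically zero, because the values of $\boldsymbol\xi$ span $\mathbb R^d$ and can complete any independent set to a basis. Since $\mathcal X^{d-1}$ is connected, there is a point at which all are nonzero.

Let $\mathbf v_0$ span the orthogonal complement of $\boldsymbol\xi(\mathbf x_1),\dots,\boldsymbol\xi(\mathbf x_{d-1})$, and let $E_0$ be the orthogonal complement of the first $d-2$ of these vectors. The first family of determinants shows that each $\mathbf x_i$ is a simple zero for $\mathbf v_0$. The second shows that the projection of $\boldsymbol\xi(\cdot)$ onto $E_0$ is a submersion at $\mathbf x_i$ for $i\le d-2$. The implicit function theorem gives (G1) and (G2). $\square$

*Proof of Lemma 9.* The polynomial identity $\Omega(\mathbf v,\mathbf w)\mathbf w\wedge\mathbf v\wedge\mathbf w=0$ extends to all pairs. For $\mathbf w\ne\mathbf 0$, the linear map $\mathbf v\mapsto\Omega(\mathbf v,\mathbf w)\mathbf w$ kills $\mathbf w$, and every nonzero vector of $\mathbb R^d/\mathbb R\mathbf w$ is an eigenvector of the induced map. The induced map is therefore a scalar $k(\mathbf w)$. Taking traces shows that $k$ is a quadratic form. By (6.1),

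$$\Omega(\mathbf v,\mathbf w)\mathbf w=k(\mathbf w)\mathbf v-\ell(\mathbf v,\mathbf w)\mathbf w$$

for a bilinear form $\ell$. Setting $\mathbf v=\mathbf w$ gives $\ell(\mathbf w,\mathbf w)=k(\mathbf w)$.

Let $\mathsf P$ be the symmetric part of $\ell$ plus one third of its skew part, and define

$$\Omega'(X,Y)Z=\mathsf P(Y,Z)X-\mathsf P(X,Z)Y-[\mathsf P(X,Y)-\mathsf P(Y,X)]Z.$$

Then $\Omega'(\mathbf v,\mathbf w)\mathbf w=\Omega(\mathbf v,\mathbf w)\mathbf w$. So $\Omega-\Omega'$ is skew in its last two arguments as well as its first two. It also satisfies the first Bianchi identity, and hence it is zero.

The normalization of $\Gamma$ gives $\operatorname{tr}\Omega(X,Y)=0$, whereas $\operatorname{tr}\Omega'(X,Y)=-(d+1)[\mathsf P(X,Y)-\mathsf P(Y,X)]$. Thus $\mathsf P$ is symmetric, and

$$\Omega(X,Y)Z=\mathsf P(Y,Z)X-\mathsf P(X,Z)Y.\tag{A.1}$$

The theorem of Weyl (1921) states that a torsion-free connection in dimension $d\ge3$ with curvature (A.1) has local coordinates in which its geodesics are straight. We recall the construction, which shows that the coordinates are analytic.

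Since $d\ge3$, the second Bianchi identity gives $(\mathsf D_X\mathsf P)(Y,Z)=(\mathsf D_Y\mathsf P)(X,Z)$. This and (A.1) are the integrability conditions of the linear system $\mathsf D^2\varphi+\varphi\,\mathsf P=0$. By the Frobenius theorem, the system has an analytic solution with any prescribed value and differential at the base point. Choose solutions $\varphi_0,\dots,\varphi_d$ whose initial data form the standard basis. Along a geodesic they all solve one scalar second-order linear equation, so $(\varphi_0,\dots,\varphi_d)$ stays in a two-dimensional subspace. Hence the coordinates $\varphi_j/\varphi_0$ send geodesics into lines. $\square$

*Proof of Lemma 10.* Write $H(\mathbf x,\boldsymbol\beta)=\widetilde H(\mathbf x,T\boldsymbol\beta)$, where $T$ is the change of coordinates. Both $H$ and $\widetilde H$ satisfy (2.3) with $\Gamma=0$. By the chain rule, $(DT)^{-1}D^2T$ solves the homogeneous system. By (6.6), $D^2T[\mathbf v,\mathbf v]=\alpha(\mathbf v)\,DT\,\mathbf v$ at every point. The image of a segment therefore has acceleration parallel to its velocity, and is a segment. By the local form of the fundamental theorem of projective geometry, a diffeomorphism with this property on a ball of dimension at least two is projective. $\square$

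*Proof of Proposition 6.* Choose an interval $I\ni x_0$ and a ball $U\ni\boldsymbol\theta_0$ so small that a matrix is nonsingular whenever, for each $k<p$, its row $k$ lies in the convex hull of $\partial_x^k\nabla h(I\times U)$.

Let $\boldsymbol\theta\ne\boldsymbol\theta^*$ lie in $U$, and put $e=h(\cdot,\boldsymbol\theta)-h(\cdot,\boldsymbol\theta^*)$. If $e$ had $p$ zeros in $I$, counted with multiplicity, then by Rolle's theorem each $e^{(k)}$ with $k<p$ would vanish somewhere. One of the above matrices would then annihilate $\boldsymbol\theta-\boldsymbol\theta^*$. So $e$ has at most $p-1$ zeros. The same holds for $e_{\mathbf v}=\langle\nabla h(\cdot,\boldsymbol\theta),\mathbf v\rangle$ when $\mathbf v\ne\mathbf 0$.

Restrict the inputs to an interval $I'\ni x_0$ compactly contained in $I$. Choose $\mathbf v\neq\mathbf 0$ so that $e_{\mathbf v}$ has the zeros of $e$ in $I'$, with their multiplicities, and enough further zeros in $I\setminus I'$ to make $p-1$ in total. Then $e_{\mathbf v}/e$ is continuous and never zero on $I'$, so it has constant sign. Consequently $\langle\nabla R(\boldsymbol\theta),\mathbf v\rangle=2\int(e_{\mathbf v}/e)\,e^2\,\mathrm d\mu\ne0$ whenever $R(\boldsymbol\theta)>0$. $\square$

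### A.2 Auxiliary Results for Estimation

*Proof of Lemma 11.* If $\sigma=0$, then $W=0$ by (6.9). Assume $\sigma>0$, and let $C$ denote constants that depend only on $(a,b,M,\Lambda)$. Taking $\boldsymbol\beta=\boldsymbol\beta^*$ shows that $W\ge0$. We will show that $\mathbb EW\le C\sigma^2/n^2$. Since $\lambda^2\ge\sigma^2/n$ for large $C_0$, Markov's inequality then proves the lemma.

*Truncation.* Let $\epsilon_i'$ be independent copies of the $\epsilon_i$, let $\eta_i=|\epsilon_i-\epsilon_i'|$, and let $r_i$ be independent random signs. By Jensen's inequality, replacing $\epsilon_i$ by $r_i\eta_i$ can only increase $\mathbb EW$.

Let $\chi$ equal one on $[-2,2]$, vanish outside $[-3,3]$, and be linear in between. Put $Q_i=\eta_iT_i\,\chi(\Delta_i/\eta_i)$, with $Q_i=0$ if $\eta_i=0$. Since $T_i$ and $\Delta_i$ have the same sign,

$$(r_i\eta_i-\Delta_i/2)T_i\le r_iQ_i,\qquad\frac1n\sum_i|Q_i|\le A:=\frac{3b}{an}\sum_i\eta_i^2.$$

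Hence $\mathbb EW\le\mathbb EW'$, where

$$W'=\sup_{\boldsymbol\beta\in\mathcal B}\Big\{\frac1n\sum_ir_iQ_i-\frac\lambda2\|\boldsymbol\delta\|_1\Big\}\in[0,A].$$

The supremum may be restricted to $\|\boldsymbol\delta\|_1\le2A/\lambda$.

*Lipschitz bound.* Differentiate along a segment of $\mathcal B$ with direction $\mathbf v$, and put $\nu=\|\langle\boldsymbol\phi_i,\mathbf v\rangle\|_{\mathcal H_i}$. Then $|\partial_{\mathbf v}\Delta_i|\le b\nu$. In (6.8), the numerator of $T_i$ is at most $|\Delta_i|/a$ in absolute value and has derivative at most $b\nu/a$. The denominator is at least $1/b$ and has derivative at most $(Mb+1)\nu$. So $|\partial_{\mathbf v}T_i|\le C(1+|\Delta_i|)\nu$. Since $Q_i$ vanishes for $|\Delta_i|\ge3\eta_i$, we obtain

$$|Q_i(\boldsymbol\beta)-Q_i(\boldsymbol\beta')|\le\ell_i\,\|\langle\boldsymbol\phi_i,\boldsymbol\beta-\boldsymbol\beta'\rangle\|_{\mathcal H_i},\qquad\ell_i=C\eta_i(1+\eta_i).\tag{A.2}$$

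*Comparison.* Condition on the $\eta_i$. By Jensen's inequality, we may replace $r_i$ by $\sqrt{\pi/2}\,\gamma_i$, where the $\gamma_i$ are independent standard normal variables. We then apply the Sudakov–Fernique inequality (Adler and Taylor, 2007, Theorem 2.2.3): if two almost surely bounded Gaussian processes have the same mean function, the one with larger increment variances has the larger expected supremum.

By (A.2), we may compare with $\langle\mathbf Z,\boldsymbol\delta\rangle-\lambda\|\boldsymbol\delta\|_1/2$, where $\mathbf Z$ is a centered Gaussian vector with

$$\operatorname{Cov}(Z_j,Z_k)=\frac{\pi}{2n^2}\sum_i\ell_i^2\,\langle\phi_{ij},\phi_{ik}\rangle_{\mathcal H_i}.$$

This gives

$$\mathbb E[W'\mid\boldsymbol\eta]\le\frac{2A}\lambda\,\mathbb E\big[(\|\mathbf Z\|_\infty-\lambda/2)_+\,\big|\,\boldsymbol\eta\big].\tag{A.3}$$

*Conclusion.* Put $\varsigma=\sigma(1+\sigma)$. Each moment of $\ell_i/\varsigma$ is bounded by a constant. By the eighth moment bound for independent sums, the event $\mathcal E=\{n^{-1}\sum_i\ell_i^4\le C\varsigma^4\}$ has probability at least $1-Cn^{-4}$. By the Cauchy–Schwarz inequality,

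$$\mathbb E[W'\mathbb 1_{\mathcal E^c}]\le\mathbb E[A\mathbb 1_{\mathcal E^c}]\le C\sigma^2/n^2.$$

On $\mathcal E$, Assumption 2 and the Cauchy–Schwarz inequality give $\operatorname{Var}(Z_j)\le\tau^2:=C\varsigma^2/n$. For large $C_0$ we have $\lambda\ge4\tau\sqrt{\log(nd)}$, so that

$$\mathbb E\big[(\|\mathbf Z\|_\infty-\lambda/2)_+\,\big|\,\boldsymbol\eta\big]\le d\,\tau\exp\big(-\lambda^2/(8\tau^2)\big)\le\lambda/n^2.$$

By (A.3), $\mathbb E[W'\mathbb 1_{\mathcal E}]\le2\,\mathbb EA/n^2\le C\sigma^2/n^2$. This completes the proof. $\square$

## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Auer, P., Herbster, M. and Warmuth, M. K. (1996). Exponentially many local minima for single neurons. *Advances in Neural Information Processing Systems* 8.

Braess, D. (1972). On topological properties of sets admitting varisolvent functions. *Proc. Amer. Math. Soc.* 34, 453–456.

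Cartan, É. (1928). *Leçons sur la géométrie des espaces de Riemann*. Gauthier-Villars.

Cheney, E. W. and Loeb, H. L. (1964). Generalized rational approximation. *SIAM J. Numer. Anal.* 1.

Chern, S. S. and Griffiths, P. (1978). Abel's theorem and webs. *Jahresber. Deutsch. Math.-Verein.* 80.

Christof, C. (2021). On the stability properties and the optimization landscape of training problems with squared loss for neural networks and general nonlinear conic approximation schemes. arXiv:2011.03293.

Christof, C. and Kowalczyk, J. (2022). On the omnipresence of spurious local minima in certain neural network training problems. arXiv:2202.12262.

Ding, T., Li, D. and Sun, R. (2022). Suboptimal local minima exist for wide neural networks with smooth activations. *Math. Oper. Res.* 47.

Douglas, J. (1927). The general geometry of paths. *Ann. of Math.* 29.

Enriques, F. (1893). Una questione sulla linearità dei sistemi di curve appartenenti ad una superficie algebrica. *Rend. Accad. Lincei*.

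Foster, D. J., Sekhari, A. and Sridharan, K. (2018). Uniform convergence of gradients for non-convex learning and optimization. *Advances in Neural Information Processing Systems* 31.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Conference on Learning Theory*.

Mairhuber, J. C. (1956). On Haar's theorem concerning Chebychev approximation problems having unique solutions. *Proc. Amer. Math. Soc.* 7, 609–615.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *Algorithmic Learning Theory*.

Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57.

Rice, J. R. (1969). *The Approximation of Functions, Vol. 2: Nonlinear and Multivariate Theory*. Addison-Wesley.

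Safran, I. and Shamir, O. (2018). Spurious local minima are common in two-layer ReLU neural networks. arXiv:1712.08968.

Venturi, L., Bandeira, A. S. and Bruna, J. (2019). Spurious valleys in two-layer neural network optimization landscapes. arXiv:1802.06384.

Weyl, H. (1921). Zur Infinitesimalgeometrie: Einordnung der projektiven und der konformen Auffassung. *Nachr. Ges. Wiss. Göttingen*.

Yang, Z., Wang, Z., Liu, H., Eldar, Y. C. and Zhang, T. (2015). Sparse nonlinear regression: parameter estimation and asymptotic inference. arXiv preprint.

Yehudai, G. and Shamir, O. (2020). Learning a single neuron with gradient methods. *Conference on Learning Theory*.

Yun, C., Sra, S. and Jadbabaie, A. (2019). Small nonlinearities in activation functions create bad local minima in neural networks. arXiv:1802.03487.
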